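\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\LPD}{\mathsf{LPD}}
\newcommand{\pLPD}{\mathsf{pLPD}}
\newcommand{\cut}{\mathsf{cut}}
\newcommand{\Kr}{\mathsf{K}}
\newcommand{\Wr}{\mathsf{W}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\mean}{\mathfrak m}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{On Cut Admissibility in Propositional Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Propositional dynamic logic has a finitely branching sequent calculus in which proofs may be infinite, provided that every infinite branch carries a thread unfolding a boxed iteration infinitely often. Acclavio, Montesi and Peressotti approach the admissibility of cut in this calculus through infinitary rewriting, for tests without modalities. For related calculi, admissibility is commonly deduced from a completeness theorem proved with games.

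We give a short, self-contained semantic proof that uses neither rewriting nor games. The saturated sequents without a cut-free proof form a Kripke model, and each of them is false at itself. It follows that the conclusion of any proof, even one with infinitely many cuts, has a regular cut-free proof. Tests are arbitrary, and iterations need not be guarded. We also show that progress must be counted as above: if it is counted at modal rules, a wording that had been considered equivalent, then cut is not admissible.
\end{abstract}

\section{Introduction}

Propositional dynamic logic ($\PDL$) is the modal logic of regular programs~\cite{FL,HKT}. Its only construct that resists ordinary sequent rules is iteration. One can prove $[\alpha^*]\phi$ by guessing an invariant, or by a rule with infinitely many premises~\cite{HP}. One can also just unfold the iteration and allow infinite derivations, subject to a \emph{progress} condition on their infinite branches. This paper concerns the calculus $\LPD$ of the third kind, due to Das and Girlando~\cite{DG}, in the form used by Acclavio, Montesi and Peressotti~\cite{AMP}.

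\paragraph{$\PDL$ and the cut-elimination problem.}
The theorem on which~\cite{AMP} builds is that cut is admissible for the progressing derivations of $\LPD$. The argument given there makes open derivations into a Scott domain and defines a continuous reduction strategy. It then has to show that the limit of the reduction is progressing, and for the details of this step it refers to~\cite{ACG}. Tests are required to be free of modalities. Syntactic proofs for neighbouring systems use multicuts and well-quasi-orders~\cite{AK}, a translation into linear logic~\cite{BS}, or reducibility candidates~\cite{CL}; see also~\cite{SS} for the master modality.

A shorter route to admissibility is to prove soundness with cut and completeness without it. The work then lies in completeness. Das and Girlando obtain it for the identity-free fragment from the games of~\cite{Lange,NW}, or from~\cite{Studer}, through an embedding into the guarded $\mu$-calculus. Marti and Venema~\cite{MV} pass through tableau games to treat an annotated calculus for the alternation-free $\mu$-calculus. Borzechowski et al.~\cite{Bor} treat full $\PDL$ with a game, a loading mechanism, and rules that unfold a compound program in one step. Docherty and Rowe~\cite{DR} prove cut-free completeness for a different calculus, whose sequents carry world labels.

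\paragraph{Main contributions and structure of the paper.}
We take the semantic route and show that it needs none of this apparatus. Working with the rules of $\LPD$ as they stand, we prove that a sequent has a progressing derivation with cuts iff it is valid, iff it has a cut-free progressing derivation (Theorem~\ref{thm:main}). The only outside result used is K\H{o}nig's lemma. The main step, Lemma~\ref{lem:box}, builds a proof by following a single box formula, so that the progressing thread is present by construction. The argument allows modalities in tests and infinitely many cuts, and it yields regular proofs (Corollary~\ref{cor:regular}).

Throughout, progress is counted at the rule that unfolds $[\alpha^*]\phi$, as in~\cite{DG}. In~\cite{AMP} the condition is worded in terms of the modal rule and is declared equivalent to that of~\cite{DG}. The two in fact differ, and Remark~\ref{rem:wording} shows that cut is not admissible under the modal wording. Our result concerns provability in $\PDL$. We make no claim about the convergence of a reduction strategy, or about the operational extension of $\PDL$ also studied in~\cite{AMP}.

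Section~\ref{sec:pdl} fixes the syntax and semantics. Section~\ref{sec:seq} opens with the sources of our method, and then presents the calculus and the proof. Section~\ref{sec:conc} concludes.

\section{Preliminaries on propositional dynamic logic}\label{sec:pdl}

\defn{Formulas} and \defn{programs} are built from atoms $p$ and instructions $a$:
\begin{align*}
\phi,\psi,\chi &::= \top \mid \bot \mid p \mid \ov p \mid \phi\lor\psi \mid \phi\land\psi \mid [\alpha]\phi \mid \dia\alpha\phi,\\
\alpha,\beta,\gamma &::= \epsilon \mid \varnothing \mid a \mid \chi? \mid \alpha;\beta \mid \alpha\oplus\beta \mid \alpha^*.
\end{align*}
We call $[\alpha]\phi$ a \defn{box} and $\dia\alpha\phi$ a \defn{diamond}. The negation $\ov\phi$ is given by De Morgan duality, with $\ov{[\alpha]\phi}=\dia\alpha\ov\phi$.

Constants, literals, instructions, $\epsilon$ and $\varnothing$ have \defn{size} $1$. Each of $\lor$, $\land$, $;$, $\oplus$ and $*$ adds $1$ to the total size of its arguments, and $?$ adds $2$. The size of $[\alpha]\phi$ or $\dia\alpha\phi$ is the sum of the sizes of $\alpha$ and $\phi$. Negation preserves size.

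\begin{definition}
A \defn{model} consists of a set $W$, a subset $\mean(p)\subseteq W$ for each atom, and a relation $\mean(a)$ on $W$ for each instruction. The programs $\epsilon$ and $\varnothing$ denote the identity and the empty relation, and $\chi?$ denotes the identity on the points where $\chi$ is true. The operations $;$, $\oplus$ and $*$ denote composition, union and reflexive-transitive closure. The propositional connectives are classical. The formula $[\alpha]\phi$ (resp.\ $\dia\alpha\phi$) is true at $w$ if $\phi$ is true at every (resp.\ some) $v$ with $(w,v)\in\mean(\alpha)$.

A \defn{sequent} is a finite set of formulas. It is \defn{false} at $w$ if all its members are, and it is \defn{valid} if it is false at no point of any model.
\end{definition}

\section{Non-wellfounded sequent calculus for $\PDL$}\label{sec:seq}

Eliminating cuts by means of a model built from unprovable sequents is a classical method, associated with Sch\"utte~\cite{Sch}. The closest use of it that we know is by Rooduijn~\cite{Roo}, who builds countermodels from unprovable hypersequents in cyclic calculi for the master modality. The underlying idea, that an unfulfilled eventuality gives rise to a proof, appears in Hilbert-style form in Kozen and Parikh~\cite{KP}. Our sets $\Gamma^+$ are a variant of the notion of support of Kaminski and Smolka~\cite{KS}. The soundness proof is the usual descent on ranks, as in~\cite{NW}.

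What we add is a way to carry this out for arbitrary programs with the small-step rules of $\LPD$. This includes programs such as $(p?)^*$ and $(a^*)^*$, which can loop without executing an instruction. The proof has three steps:
\begin{itemize}
\item progressing derivations are sound, even with cuts (Proposition~\ref{prop:sound});
\item every sequent has a progressing cut-free derivation from saturated sequents (Lemma~\ref{lem:exp});
\item the unprovable saturated sequents form a model in which each is false at itself (Proposition~\ref{prop:truth}).
\end{itemize}

\subsection{Rules, Derivations and Threads}

In sequents the comma denotes union, and $\dia\alpha\Gamma=\{\dia\alpha\psi\mid\psi\in\Gamma\}$. The \defn{axioms} of $\LPD^{\cut}$ are ${\vdash\top}$, ${\vdash[\varnothing]\phi}$ and ${\vdash\phi,\ov\phi}$. Its rules are
\[
\frac{\vdash\Gamma}{\vdash\Gamma,\phi}\,\Wr
\qquad
\frac{\vdash\Gamma,\phi}{\vdash\dia\alpha\Gamma,[\alpha]\phi}\,\Kr_\alpha\ (\alpha\neq\varnothing)
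\qquad
\frac{\vdash\Gamma,\phi\quad\vdash\Gamma,\ov\phi}{\vdash\Gamma}\,\cut
\]
together with the \defn{local rules}
\[
\frac{\vdash\Gamma,A\quad\text{for each component $A$ of $\theta$}}{\vdash\Gamma,\theta}\,,
\]
where the \defn{principal formula} $\theta$ and its \defn{components} are as follows.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l@{\qquad\qquad}l|l}
\theta&\text{components}&\theta&\text{components}\\\hline
\phi\land\psi & \{\phi\},\ \{\psi\} & \phi\lor\psi & \{\phi,\psi\}\\
{[\epsilon]\phi} & \{\phi\} & \dia\epsilon\phi & \{\phi\}\\
{[\chi?]\phi} & \{\ov\chi\lor\phi\} & \dia{\chi?}\phi & \{\chi\land\phi\}\\
{[\alpha;\beta]\phi} & \{[\alpha][\beta]\phi\} & \dia{\alpha;\beta}\phi & \{\dia\alpha\dia\beta\phi\}\\
{[\alpha\oplus\beta]\phi} & \{[\alpha]\phi\},\ \{[\beta]\phi\} & \dia{\alpha\oplus\beta}\phi & \{\dia\alpha\phi,\dia\beta\phi\}\\
{[\alpha^*]\phi} & \{\phi\},\ \{[\alpha;\alpha^*]\phi\} & \dia{\alpha^*}\phi & \{\phi,\dia{\alpha;\alpha^*}\phi\}
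\end{array}
\]
We name the local rules $\land$, $\lor$, $[\epsilon]$, \dots, $[*]$, $\dia*$. The system $\LPD$ omits $\cut$. These are the systems of~\cite{AMP}, whose further rule $\dia\varnothing$ is a special case of $\Wr$.

A formula in the table is false at a point iff one of its components is false there. Formulas not in the table are called \defn{basic}. They are the constants, the literals, and the boxes and diamonds whose program is an instruction or $\varnothing$.

\begin{definition}\label{def:prog}
A \defn{derivation} is a possibly infinite tree of rule instances with axioms at the leaves. An \defn{open derivation} may also have other leaves, its \defn{open premises}. A derivation is \defn{regular} if it has finitely many distinct subtrees.

A \defn{thread} along a branch selects one formula in each sequent from some node on. At each rule it does one of two things.
\begin{itemize}
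\item It \defn{waits}: it stays on the same member of the context $\Gamma$ of a local rule, $\Wr$ or $\cut$.
\item It \defn{advances}: it passes from the principal formula of a local rule to a member of the component displayed in the premise, or it crosses $\Kr_\alpha$ from $[\alpha]\phi$ to $\phi$ or from $\dia\alpha\psi$ to $\psi$.
\end{itemize}
A thread is \defn{progressing} if it advances at $[*]$ infinitely often. An (open) derivation is \defn{progressing} if each of its infinite branches has a progressing thread. We write $\vdash_{\pLPD^{\cut}}\Gamma$ (resp.\ $\vdash_{\pLPD}\Gamma$) if $\Gamma$ has a progressing derivation in $\LPD^{\cut}$ (resp.\ $\LPD$).
\end{definition}

Whether a branch has a progressing thread depends only on a tail of the branch.

\begin{definition}
A \defn{residual} of $[\alpha]\phi$ is a formula $[\beta_1]\cdots[\beta_k]\phi$, with $k\geq0$, such that every test occurring in some $\beta_i$ occurs in $\alpha$.
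\end{definition}

In particular $[\alpha]\phi$ and $\phi$ are residuals. Inspection of the rules gives the following fact, and its dual for diamonds.
\begin{itemize}
\item[(R)] From a residual other than $\phi$, a thread can advance only to a residual, or to a formula $\ov\chi\lor\sigma$ where $\sigma$ is a residual and $\chi?$ occurs in $\alpha$.
\end{itemize}

\begin{lemma}\label{lem:thread}
Let $\tau$ be a thread that advances infinitely often.
\begin{enumerate}
\item If $\tau$ advances at $\dia*$ only finitely often, then $\tau$ is progressing.
\item If boxes occur on $\tau$ infinitely often, then from some point on $\tau$ advances only from boxes, or from disjunctions to their right disjuncts.
\end{enumerate}
\end{lemma}
\begin{proof}
Every advance at a rule other than $[*]$ and $\dia*$ decreases size. This gives (1).

For (2), follow $\tau$ from a formula $\mu$ of least size on it. The next advance does not decrease size, so $\mu$ is a box or a diamond. Suppose $\mu=[\alpha]\phi$. The thread never meets $\phi$, nor any $\ov\chi$ with $\chi?$ in $\alpha$, as these are smaller than $\mu$. The claim thus follows from (R). If $\mu$ were a diamond, the dual argument would leave only diamonds and conjunctions on the rest of $\tau$, against the hypothesis.
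\end{proof}

We also need the finiteness of the Fischer--Ladner closure~\cite{FL}, in the following form.

\begin{lemma}\label{lem:finite}
Only finitely many formulas can be reached from a given formula by successive advances. Hence only finitely many sequents occur in the cut-free open derivations of a given sequent.
\end{lemma}
\begin{proof}
Define a finite set $F(\alpha,\phi)$ by recursion on $\alpha$. It consists of $[\alpha]\phi$ and, for tests and compound programs, the members of
\[
\begin{array}{ll@{\qquad}ll}
\{\ov\chi\lor\phi\} & \text{if }\alpha=\chi?, & F(\beta,[\gamma]\phi)\cup F(\gamma,\phi) & \text{if }\alpha=\beta;\gamma,\\
F(\beta,\phi)\cup F(\gamma,\phi) & \text{if }\alpha=\beta\oplus\gamma, & \{[\beta;\beta^*]\phi\}\cup F(\beta,[\beta^*]\phi) & \text{if }\alpha=\beta^*.
\end{array}
\]
By induction on $\alpha$, an advance can leave $F(\alpha,\phi)$ only for $\phi$ or for some $\ov\chi$ with $\chi?$ in $\alpha$. These formulas are smaller than $[\alpha]\phi$. Diamonds are dual, and the first claim follows by induction on size. In a cut-free derivation every formula is reached from a member of the conclusion, which gives the second claim.
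\end{proof}

\subsection{Soundness of $\pLPD^{\cut}$}

\begin{proposition}\label{prop:sound}
If $\vdash_{\pLPD^{\cut}}\Gamma$, then $\Gamma$ is valid.
\end{proposition}
\begin{proof}
Fix a model. We define $c_\alpha(w,v)\in\mathbb N\cup\{\infty\}$, the least number of unfoldings of iterations with which $\alpha$ leads from $w$ to $v$. If $\alpha$ is $\epsilon$, $\varnothing$, an instruction or a test, it is $0$ on $\mean(\alpha)$ and $\infty$ elsewhere. Further,
\[
c_{\alpha\oplus\beta}=\min(c_\alpha,c_\beta),\qquad
c_{\alpha;\beta}(w,v)=\min_u\bigl(c_\alpha(w,u)+c_\beta(u,v)\bigr),\qquad
c_{\alpha^*}=\min_{n\geq0}\,(n+1+c_{\alpha^n}),
\]
where $\alpha^0=\epsilon$ and $\alpha^{n+1}=\alpha;\alpha^n$. Thus $c_\alpha$ is finite exactly on $\mean(\alpha)$, and $c_{\alpha^*}=1+\min(c_\epsilon,c_{\alpha;\alpha^*})$.

A formula true at $w$ has \emph{rank} $r_w=\infty$. For formulas false at $w$ put
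\[
r_w([\alpha]\phi)=\min_v\bigl(c_\alpha(w,v)+r_v(\phi)\bigr),\qquad r_w(\psi\lor\phi)=r_w(\phi),
\]
and $r_w=0$ in all other cases. Then exactly the false formulas have finite rank, and
\begin{gather*}
r_w([\epsilon]\phi)=r_w(\phi),\qquad
r_w([\chi?]\phi)=r_w(\ov\chi\lor\phi),\qquad
r_w([\alpha;\beta]\phi)=r_w([\alpha][\beta]\phi),\\
r_w([\alpha\oplus\beta]\phi)=\min\bigl(r_w([\alpha]\phi),r_w([\beta]\phi)\bigr),\\
r_w([\alpha^*]\phi)=1+\min\bigl(r_w(\phi),r_w([\alpha;\alpha^*]\phi)\bigr).
\end{gather*}

Suppose the conclusion of a progressing derivation is false at some point. We climb the derivation, keeping a point $w$ at which the current sequent is false. At $\Kr_\alpha$ with box $[\alpha]\phi$, we move to a point $v$ attaining the minimum in $r_w([\alpha]\phi)$. Then $(w,v)\in\mean(\alpha)$ and $\phi$ is false at $v$, so the whole premise is false at $v$. At every other rule, including $\cut$, we keep $w$ and choose a premise false at $w$. At $[\oplus]$ and $[*]$ we choose one that attains the minimum displayed above.

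No axiom is false, so this branch is infinite and has a progressing thread. Consider the rank of the thread's formula at the current point. It is finite, and it is unchanged while the thread waits. By Lemma~\ref{lem:thread}(2) and our choices, it eventually never increases. Yet it decreases at each of infinitely many advances at $[*]$, which is impossible.
\end{proof}

\subsection{A Model of Unprovable Sequents}\label{sec:model}

In this subsection a \defn{proof} is a cut-free progressing derivation, and a sequent is \defn{provable} if it has a proof. To \defn{decompose} a non-basic formula $\theta\in\Gamma$ is to apply its local rule with context $\Gamma\setminus\{\theta\}$. The next definition recovers the formulas that decomposition removes.

\begin{definition}
The \defn{support} of a sequent $\Gamma$ is $\Gamma^+=\bigcup_n\Gamma^n$, where
\[
\Gamma^0=\Gamma,\qquad \Gamma^{n+1}=\Gamma^n\cup\{\theta\mid\text{some component of $\theta$ is included in }\Gamma^n\}.
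\]
A sequent $\Delta$ \defn{extends} $\Gamma$ if $\Gamma\subseteq\Delta^+$, or equivalently $\Gamma^+\subseteq\Delta^+$.

A non-basic formula of $\Gamma$ is \defn{pending}, unless it has the form $\dia{\alpha^*}\phi$ and its component is included in $\Gamma^+$. A sequent with no pending formula is \defn{saturated}.
\end{definition}

Extension is reflexive and transitive, and each premise of a decomposition extends its conclusion. For saturated $\Delta$ the definitions give at once:
\begin{itemize}
\item[(S)] Each basic formula of $\Delta^+$ belongs to $\Delta$, and each non-basic formula of $\Delta^+$ has a component included in $\Delta^+$.
\end{itemize}

Fix a linear order on formulas. The \defn{expansion} of $\Gamma$ is the open derivation obtained from $\Gamma$ by decomposing, on every branch, the first pending formula for as long as there is one. Its open premises are saturated and extend $\Gamma$. A thread on a basic formula of $\Gamma$ can wait all the way to any of them.

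\begin{lemma}\label{lem:exp}
The expansion of any sequent $\Gamma$ is progressing.
\end{lemma}
\begin{proof}
Consider an infinite branch. Supports increase along it, so a formula $\dia{\alpha^*}\phi$ that has been decomposed is never pending again. By Lemma~\ref{lem:finite}, the branch uses $\dia*$ finitely often.

Link each decomposition on the branch to the next decomposition, if any, of each member of the component it introduces. At most two links leave a decomposition. Each decomposition is the target of a link, except possibly the first decomposition of a member of $\Gamma$. By K\H{o}nig's lemma there is an infinite path of links. It determines a thread that advances infinitely often, and this thread is progressing by Lemma~\ref{lem:thread}(1).
\end{proof}

\begin{definition}
A \defn{world} is an unprovable saturated sequent. Write $\Delta/a=\{\psi\mid\dia a\psi\in\Delta\}$. The \defn{canonical model} has the worlds as its points, with
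\[
\Delta\in\mean(p)\iff p\notin\Delta,
\qquad
(\Delta,\Delta')\in\mean(a)\iff\Delta'\text{ extends }\Delta/a.
\]
A formula $\theta$ is \defn{faithful} if it is false at every world $\Delta$ with $\theta\in\Delta^+$.
\end{definition}

\begin{corollary}\label{cor:exist}
If no world extends $\Gamma$, then $\Gamma$ is provable.
\end{corollary}
\begin{proof}
All open premises of the expansion of $\Gamma$ are provable. Attach their proofs and apply Lemma~\ref{lem:exp}.
\end{proof}

Our aim is to show that all formulas are faithful. We need one lemma for each modality.

\begin{lemma}\label{lem:dia}
Suppose $\chi$ is faithful for each test $\chi?$ in $\alpha$. If $(\Delta,\Delta')\in\mean(\alpha)$ and $\dia\alpha\phi\in\Delta^+$, then $\phi\in(\Delta')^+$.
\end{lemma}
\begin{proof}
We argue by induction on $\alpha$, for all $\phi$, using (S) throughout. The case $\varnothing$ is vacuous. If $\alpha=a$, then $\phi\in\Delta/a\subseteq(\Delta')^+$. If $\alpha$ is $\epsilon$, $\beta;\gamma$ or $\beta\oplus\gamma$, the only component of $\dia\alpha\phi$ is included in $\Delta^+$, and the claim follows directly or from the induction hypothesis.

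If $\alpha=\chi?$, then $\Delta'=\Delta$ and $\chi$ is true at $\Delta$, so $\chi\notin\Delta^+$. Since $\chi\land\phi\in\Delta^+$, we get $\phi\in\Delta^+$.

Let $\alpha=\beta^*$. If the support of a world contains $\dia{\beta^*}\phi$, it contains $\phi$ and $\dia\beta\dia{\beta^*}\phi$. By the induction hypothesis, $\dia{\beta^*}\phi$ is therefore passed on along each $\beta$-step from $\Delta$ to $\Delta'$, and so $\phi\in(\Delta')^+$.
\end{proof}

\begin{lemma}\label{lem:box}
Suppose that $\phi$ is faithful, and that $\ov\chi$ is faithful for each test $\chi?$ in $\alpha$. If $\Gamma$ contains a residual $\rho$ of $[\alpha]\phi$ that is true at every world extending $\Gamma$, then $\Gamma$ is provable.
\end{lemma}
\begin{proof}
Call such a pair $(\Gamma,\rho)$ \emph{good}. To each good pair we assign a progressing cut-free open derivation of $\Gamma$, its \emph{block}. Each open premise $\Gamma'$ of the block will come with a good pair $(\Gamma',\rho')$, and with a thread from $\rho$ to $\rho'$ that advances at least once and never at $\dia*$.

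If $\rho=\phi$, then no world extends $\Gamma$, since $\phi$ would be both true and false there. The block is a proof given by Corollary~\ref{cor:exist}. Otherwise $\rho=[\beta]\sigma$ for a residual $\sigma$, and there are four cases.
\begin{itemize}
\item $\beta=\varnothing$. The block is an axiom with weakenings.

\item $\beta=a$. Take the expansion of $\Gamma$, with the thread waiting on $\rho$, and attach proofs to its provable open premises. Each remaining open premise is a world $\Delta$ extending $\Gamma$, so $[a]\sigma$ is true at $\Delta$. Derive $\Delta$ from $\Gamma'=\Delta/a,\sigma$ by $\Kr_a$ and weakenings. Every world extending $\Gamma'$ is an $a$-successor of $\Delta$, so $(\Gamma',\sigma)$ is good.

\item $\beta=\chi?$. Decompose $\rho$ and then $\ov\chi\lor\sigma$. The resulting premise $\Gamma'$ extends $\Gamma$ and contains $\ov\chi$ and $\sigma$. At a world extending $\Gamma'$, the formula $\rho$ is true and the faithful formula $\ov\chi$ is false, so $\sigma$ is true. Thus $(\Gamma',\sigma)$ is good.

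\item $\beta$ is $\epsilon$, a composition, a choice or an iteration. Decompose $\rho$. Each component consists of one residual $\rho'$, which is true wherever $\rho$ is. The corresponding premise $\Gamma'$ extends $\Gamma$, so $(\Gamma',\rho')$ is good.
\end{itemize}

Start from the block of the given pair, and keep attaching to each open premise the block of its pair. This yields a cut-free derivation of $\Gamma$. An infinite branch that eventually stays in one block has a progressing thread there. On a branch that crosses infinitely many blocks, the threads of the blocks join into one, which is progressing by Lemma~\ref{lem:thread}(1).
\end{proof}

\begin{proposition}\label{prop:truth}
Every formula is faithful.
\end{proposition}
\begin{proof}
We argue by induction on the size of $\theta$. Let $\Delta$ be a world with $\theta\in\Delta^+$.

A constant or literal $\theta$ belongs to $\Delta$. Then $\bot$ and $p$ are false at $\Delta$ by definition. As $\Delta$ is unprovable, $\theta$ is not $\top$, and if $\theta=\ov p$ then $p\notin\Delta$, so $\ov p$ is false. Conjunctions and disjunctions follow from (S) and the induction hypothesis. Diamonds follow from Lemma~\ref{lem:dia} and the induction hypothesis.

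Let $\theta=[\alpha]\phi$. By the induction hypothesis, Lemma~\ref{lem:box} applies. We show by a second induction, on $n$, that every residual $\rho\in\Delta^n$ of $\theta$ is false at $\Delta$. This suffices, as $\theta$ is a residual of itself. Since $\phi$ is faithful, we may assume $\rho\neq\phi$, so that $\rho$ is a box.

Suppose $\rho$ is basic. Then $\rho\in\Delta$, and since $\Delta$ is unprovable, $\rho$ has the form $[a]\sigma$ rather than $[\varnothing]\sigma$. If $\rho$ were true at $\Delta$, then $\sigma$ would be true at every world extending $\Delta/a,\sigma$. This sequent would be provable by Lemma~\ref{lem:box}, and so would $\Delta$, by $\Kr_a$ and weakenings. Hence $\rho$ is false at $\Delta$.

Suppose $\rho$ is not basic. Then $\rho\notin\Delta$, as it would be pending. So some component of $\rho$ is included in $\Delta^{m}$ with $m<n$, and it suffices to show that this component is false at $\Delta$. If it consists of a residual, the second induction hypothesis applies. Otherwise it consists of a formula $\ov\chi\lor\sigma$ as in (R). This formula is not in $\Delta$ either, so $\ov\chi,\sigma\in\Delta^{m}$. Now $\ov\chi$ is false because it is faithful, and $\sigma$ is false by the second induction hypothesis.
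\end{proof}

\subsection{Cut Admissibility and Adequacy of $\pLPD$}

\begin{theorem}\label{thm:main}
With progress as in Definition~\ref{def:prog}, the following are equivalent for every sequent~$\Gamma$:
\[
\text{(i) }\vdash_{\pLPD^{\cut}}\Gamma;\qquad
\text{(ii) $\Gamma$ is valid};\qquad
\text{(iii) }\vdash_{\pLPD}\Gamma.
\]
In particular, $\cut$ is admissible in $\pLPD$: if $\vdash_{\pLPD}\Gamma,\phi$ and $\vdash_{\pLPD}\Gamma,\ov\phi$, then $\vdash_{\pLPD}\Gamma$.
\end{theorem}
\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:sound}. If (iii) fails, some world extends $\Gamma$ by Corollary~\ref{cor:exist}. By Proposition~\ref{prop:truth}, $\Gamma$ is false at that world, so (ii) fails. For the last claim, joining two progressing derivations by $\cut$ gives a progressing derivation.
\end{proof}

A cut-free derivation contains only tests that occur in its conclusion. The theorem therefore also holds for the language of~\cite{AMP}, where tests have no modalities.

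\begin{corollary}\label{cor:regular}
If $\vdash_{\pLPD^{\cut}}\Gamma$, then $\Gamma$ has a regular cut-free progressing derivation.
\end{corollary}
\begin{proof}
Repeat Section~\ref{sec:model} with proofs required to be regular, fixing one proof for each provable sequent and one block for each good pair. Only the derivations built in Corollary~\ref{cor:exist} and Lemma~\ref{lem:box} need checking. In an expansion, the subtree at a node is determined by the sequent at that node, and finitely many sequents occur by Lemma~\ref{lem:finite}. Hence the derivation in Corollary~\ref{cor:exist} is regular, and so is each block. By Lemma~\ref{lem:finite} again, only finitely many good pairs are reached from a given one, so the derivation assembled from their blocks is regular. Now conclude as in Theorem~\ref{thm:main}.
\end{proof}

Write $\vdash_{\PDL}\Gamma$ if the disjunction of $\Gamma$ is derivable in the standard Hilbert system for $\PDL$. That system derives exactly the valid formulas~\cite{KP,HKT}. Together with this fact, which was not used above, Theorem~\ref{thm:main} gives the adequacy theorem for $\PDL$ of~\cite{AMP}.

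\begin{corollary}
For every sequent $\Gamma$, we have $\vdash_{\pLPD}\Gamma$ iff $\vdash_{\PDL}\Gamma$.
\end{corollary}

\begin{remark}\label{rem:wording}
Call a derivation \emph{$\Kr$-progressing} if each infinite branch has a thread that infinitely often advances across a $\Kr$-rule to a fixed formula $[\alpha^*]\phi$. This is how progress is worded in~\cite[Definition~9]{AMP}, where a footnote identifies it with the condition on $[*]$-rules. By Lemma~\ref{lem:thread}, a $\Kr$-progressing derivation is progressing. The converse fails, and cut is not admissible for $\Kr$-progressing derivations. To see this, let
\[
\Gamma=\ov p,[\epsilon^*]p
\qquad\text{and}\qquad
\psi=[\epsilon^*](\ov p\lor[\epsilon]p).
\]
The sequent $\Gamma,\psi$ has a finite cut-free derivation by $\Wr$, $\Kr_{\epsilon^*}$, $\lor$, $[\epsilon]$ and an axiom. To $\Gamma,\ov\psi$ apply $[*]$, and then $[;]$, $\dia*$, $\dia;$ and $\land$ to the right premise. Two of the three resulting premises contain $p,\ov p$. The third is
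\[
\ov p,\ \dia\epsilon\ov p,\ \dia\epsilon\ov\psi,\ [\epsilon][\epsilon^*]p,
\]
and $\Wr$ and $\Kr_\epsilon$ lead from it back to $\Gamma,\ov\psi$. Repeating this gives a cut-free $\Kr$-progressing derivation, whose thread starts at $[\epsilon^*]p$ in the root.

Now suppose $\Gamma$ had a cut-free $\Kr$-progressing derivation. All its sequents would be valid by Proposition~\ref{prop:sound}. It contains no diamond, so the premise of a $\Kr$-rule could only be $\{p\}$ or $\{[\epsilon^*]p\}$, and neither is valid. Thus it has no $\Kr$-rule, and hence no infinite branch. But the branch that always takes the right premise of $[*]$ never contains the formula $p$, so it never reaches an axiom, a contradiction.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have proved that cut is admissible in $\pLPD$, with progress counted at $[*]$, by a soundness argument and one canonical model. Two features of the calculus keep the construction short. A box can be decomposed without any check for loops, because decomposing it forever is a legitimate way to complete a branch. Also, since the worlds are defined by unprovability, the box case follows one formula at a time and needs no policy for switching between boxes.

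The proof does not relate the shape of the cut-free derivation to that of the original one. For questions about computational content, the reductive methods of~\cite{AMP,AK,BS,CL} remain the relevant ones. It would also be interesting to adapt the construction to the operational extension of~\cite{AMP}, where Lemma~\ref{lem:finite} can fail.

\begin{thebibliography}{99}

\bibitem{ACG} M.~Acclavio, G.~Curzi and G.~Guerrieri. Infinitary cut-elimination via finite approximations. In \emph{CSL 2024}, LIPIcs 288, 8:1--8:19. Extended version: arXiv:2308.07789.

\bibitem{AMP} M.~Acclavio, F.~Montesi and M.~Peressotti. On propositional dynamic logic and concurrency. arXiv:2403.18508.

\bibitem{AK} B.~Afshari and J.~Kloibhofer. Cut elimination for the alternation-free modal mu-calculus. arXiv:2510.11293.

\bibitem{BS} E.~Bauer and A.~Saurin. On the cut-elimination of the modal $\mu$-calculus: linear logic to the rescue. arXiv:2506.09791.

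\bibitem{Bor} M.~Borzechowski, M.~Gattinger, H.~H.~Hansen, R.~Ramanayake, F.~Trucco Dalmas and Y.~Venema. Propositional dynamic logic has Craig interpolation: a tableau-based proof. arXiv:2503.13276.

\bibitem{CL} G.~Curzi and G.~E.~Leigh. Making progress: reducibility candidates and cut elimination in the non-wellfounded realm. arXiv:2602.01299.

\bibitem{DG} A.~Das and M.~Girlando. Cyclic proofs, hypersequents, and transitive closure logic. In \emph{IJCAR 2022}, 509--528. Extended version: arXiv:2205.08616.

\bibitem{DR} S.~Docherty and R.~N.~S.~Rowe. A non-wellfounded, labelled proof system for propositional dynamic logic. In \emph{TABLEAUX 2019}, 335--352.

\bibitem{FL} M.~J.~Fischer and R.~E.~Ladner. Propositional dynamic logic of regular programs. \emph{J. Comput. Syst. Sci.} 18 (1979), 194--211.

\bibitem{HKT} D.~Harel, D.~Kozen and J.~Tiuryn. \emph{Dynamic Logic}. MIT Press, 2000.

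\bibitem{HP} B.~Hill and F.~Poggiolesi. A contraction-free and cut-free sequent calculus for propositional dynamic logic. \emph{Studia Logica} 94 (2010), 47--72.

\bibitem{KS} M.~Kaminski and G.~Smolka. A goal-directed decision procedure for hybrid PDL. \emph{J. Autom. Reason.} 52 (2014).

\bibitem{KP} D.~Kozen and R.~Parikh. An elementary proof of the completeness of PDL. \emph{Theor. Comput. Sci.} 14 (1981), 113--118.

\bibitem{Lange} M.~Lange. \emph{Games for Modal and Temporal Logics}. PhD thesis, University of Edinburgh, 2003.

\bibitem{MV} J.~Marti and Y.~Venema. Focus-style proof systems and interpolation for the alternation-free $\mu$-calculus. arXiv:2103.01671.

\bibitem{NW} D.~Niwi\'nski and I.~Walukiewicz. Games for the $\mu$-calculus. \emph{Theor. Comput. Sci.} 163 (1996), 99--116.

\bibitem{Roo} J.~Rooduijn. Cyclic hypersequent calculi for some modal logics with the master modality. In \emph{TABLEAUX 2021}, 354--370.

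\bibitem{Sch} K.~Sch\"utte. Syntactical and semantical properties of simple type theory. \emph{J. Symb. Log.} 25 (1960), 305--326.

\bibitem{SS} B.~Sierra Miranda and T.~Studer. Cut elimination for a non-wellfounded system for the master modality. arXiv:2505.02700.

\bibitem{Studer} T.~Studer. On the proof theory of the modal mu-calculus. \emph{Studia Logica} 89 (2008), 343--363.

\end{thebibliography}

\end{document}
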